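# EXACT QUALIFICATION CONDITIONS FOR THE DUAL OPERATIONS ON SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. McLinden's calculus of closed proper saddle functions (addition, composition with product linear maps, and their duals) is finite-dimensional and assumes a relative interior condition in both variables. We ask what must be assumed about the effective domains, and we work in Banach spaces. If each summand satisfies a weak qualification in one of its two variables, which may change from summand to summand, then the operations determine a unique closed equivalence class and remain dual up to closure. For this to hold for all functions with the given domains, the condition is also necessary in two cases: when the domains have relative interior points, as they always do in finite dimensions, and when they are closed and the composite is formed on reflexive spaces. In the first case we also find the exact condition for the composite to be well-defined in McLinden's stricter sense. Finally, the full calculus, with the dual operations acting on the dual spaces, holds in all Banach spaces under the Attouch–Brezis condition, and under no weaker condition on the domains.

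**Introduction.** A closed saddle function is in effect an interval of functions, whose members may disagree at the edge of the effective domain. A sum of such functions, or a composition with a linear map, can therefore depend on the members chosen. McLinden [7] proved that in finite dimensions it does not, up to equivalence, if the relative interiors of the domains meet each other or the range of the map. Under the same hypothesis he obtained subdifferential formulas, identified the conjugate operations, and proved that the extrema in those operations are attained in a stable way. He showed by examples that the hypothesis cannot simply be dropped. As he reports, Gossez [4] had independently found a Banach space variant of the addition theorem.

We separate these conclusions and look for the hypothesis that each one needs. The main finding is that the two variables can share the work. For a sum to have a unique closed class, each summand need only be qualified in a variable of its own. In finite dimensions this condition is necessary and sufficient, and it can hold while McLinden's hypothesis fails in both variables. For closed domains in reflexive spaces the exact qualification is a double limit condition. It is weaker than the Attouch–Brezis condition, and it distinguishes a compact ellipsoid from the Hilbert cube.

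Several tools come from earlier work. The description of closed classes by convex functions is Rockafellar's [9], [10]. The Attouch–Brezis condition was introduced for convex functions in [1], and the use of the Robinson–Ursescu theorem [8], [11] on convex functions that are not closed is familiar from [13]. The rule $\operatorname{cl}(f+g)=\operatorname{cl}f+\operatorname{cl}g$, of which Lemma 3 is a partial form, appears in [9, §9] and serves as a hypothesis in [2]. Ernst and Théra [3] proved a necessity theorem for the interior point qualification for sums of convex functions, and Theorem 6 is of that type. Our double limit condition is patterned on Grothendieck's compactness criterion [5]. The counterexamples for Theorem 3 generalize Rockafellar's function $x^y$ by a construction like that of Krauss [6]. We make no use of maximal monotone operators, whose sum theorem can fail without reflexivity [12].

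Section 1 states and discusses the results. All proofs are in Section 2.

## 1. Results and discussion

All spaces are real Banach spaces. Closures on dual spaces refer to the weak\* topology, and affine functions are understood to be continuous. We write $\operatorname{cone}S=\bigcup_{t>0}tS$, and $\operatorname{ri}S$ is the interior of $S$ relative to its closed affine hull. The closure $\operatorname{cl}f$ of a convex function is the supremum of its affine minorants. It is the lower semicontinuous hull if that hull is never $-\infty$, and the constant $-\infty$ otherwise. Concave functions are treated symmetrically, and $\sup\varnothing=-\infty$, $\inf\varnothing=+\infty$.

Saddle functions are concave-convex, and $\operatorname{cl}_1$, $\operatorname{cl}_2$ denote closure in the first and second variable. Two saddle functions are *equivalent* if they have the same two closures. We call $K$ *closed* if $\operatorname{cl}_1\operatorname{cl}_2K=\operatorname{cl}_1K$ and $\operatorname{cl}_2\operatorname{cl}_1K=\operatorname{cl}_2K$. Its class $[K]$ then consists of the saddle functions between $\underline K=\operatorname{cl}_2K$ and $\overline K=\operatorname{cl}_1K$. Its domain is
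$$\operatorname{dom}K=\{x\mid \underline K(x,\cdot)\not\equiv-\infty\}\times\{y\mid \overline K(\cdot,y)\not\equiv+\infty\},$$
and $K$ is *proper* if this is nonempty. The conjugate class $[K^*]$ has least and greatest elements $\underline K^*$ and $\overline K^*$, the "$\sup_y\inf_x$" and the "$\inf_x\sup_y$" of $\langle x,x^*\rangle+\langle y,y^*\rangle-K(x,y)$. Where $K$ is finite, $\partial K(x,y)$ is the product of the superdifferential in $x$ and the subdifferential in $y$. Elsewhere it is empty.

We treat addition and composition together. For $i=1,\dots,r$ fix bounded linear maps $A_i:U\to X_i$ and $B_i:V\to Y_i$. Fix also sets $C_i\subset X_i$ and $D_i\subset Y_i$, each the effective domain of a closed proper convex function. (By Lemma 1, the domain of every closed proper saddle function is a product of two such sets.) Let $X,Y,C,D$ be the corresponding products, and put $A=(A_1,\dots,A_r)$, $B=(B_1,\dots,B_r)$. We assume throughout that
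$$P=A^{-1}C\quad\text{and}\quad Q=B^{-1}D\quad\text{are nonempty.}$$
A *family* is a choice of closed proper classes $[K_i]$ on $X_i\times Y_i$ with $\operatorname{dom}K_i=C_i\times D_i$. For a family, put
$$L(u,v)=\begin{cases}\sum\underline K_i(A_iu,B_iv),&u\in P,\\-\infty,&u\notin P,\end{cases}\qquad N(u,v)=\begin{cases}\sum\overline K_i(A_iu,B_iv),&v\in Q,\\+\infty,&v\notin Q.\end{cases}$$
Then $\operatorname{cl}_2L=L\le N=\operatorname{cl}_1N$, and every choice of representatives gives a sum between $L$ and $N$. The case $r=1$ is composition, and identity maps give addition.

Following [7], the composite is *well-defined* if $L$ and $N$ are equivalent, that is, if $\operatorname{cl}_1L=N$ and $\operatorname{cl}_2N=L$. They are then the extreme elements of a closed proper class with domain $P\times Q$. We call the composite *determinate* if exactly one closed class lies between $L$ and $N$. A well-defined composite is determinate. In either case $[H]$ denotes the class.

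For the dual operation, let $K^*$ be any saddle function on $X^*\times Y^*$ between $\sum\underline K_i^*(x_i^*,y_i^*)$ and $\sum\overline K_i^*(x_i^*,y_i^*)$. Here $\infty-\infty$ is read as $-\infty$ in the first sum and as $+\infty$ in the second. The *value functions* are
$$(u^*,v^*)\to\sup_{A^*x^*=u^*}\ \inf_{B^*y^*=v^*}K^*(x^*,y^*)$$
and the corresponding "inf sup". They define the image of $[K_1^*]$ when $r=1$, and the extremal convolute of the $[K_i^*]$ when the maps are identities. All of them lie between the functions
$$\underline J(u^*,v^*)=\sup_{A^*x^*=u^*}\operatorname{cl}\big(B^*K^*(x^*,\cdot)\big)(v^*),\qquad \overline J(u^*,v^*)=\inf_{B^*y^*=v^*}\operatorname{cl}\big(A^*K^*(\cdot,y^*)\big)(u^*)$$
of [7]. In these formulas the image of a convex (concave) function under a linear map is its infimum (supremum) over the fibers. In reflexive spaces every closed class is a conjugate and every map is an adjoint, so this covers all images and extremal convolutes.

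The first theorem needs no qualification. It explains why determinacy is the property that matters for duality.

**Theorem 1.** *For every family the following hold.*

(i) *Among the closed classes between $L$ and $N$ there are a least one, $[\operatorname{cl}_1L]$, and a greatest one, $[\operatorname{cl}_2N]$. The composite is determinate if and only if $\operatorname{cl}_2N\le\operatorname{cl}_1L$.*

(ii) *Conjugacy maps these classes one-to-one onto the closed classes between $\underline J$ and $\overline J$.*

(iii) *If the composite is determinate, then every value function $E$ satisfies $\operatorname{cl}_2\operatorname{cl}_1E=\underline H^*$ and $\operatorname{cl}_1\operatorname{cl}_2E=\overline H^*$.*

We now define the qualification. A *ladder* for the index $j$ consists of points $y_k\in D_j$ converging in norm to some $y\in Y_j$, and functionals $\eta_n=(\eta_{n,1},\dots,\eta_{n,r})\in Y^*$, such that
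$$\sup_n\langle z,\eta_n\rangle<+\infty\quad(z\in D-\operatorname{range}B),\qquad \langle y_k-y,\eta_{n,j}\rangle\le-1\quad(k\le n).$$
Put $Q_j=\bigcap_{l\ne j}B_l^{-1}D_l$, which is $V$ if $r=1$. We say that $j$ is *qualified in the second variable* if at least one of the following holds.

(Q1) There is a Banach space $Z$, continuously embedded in $Y_j$ and contained in $\operatorname{cone}(D_j-B_jQ_j)$, with this property: whenever $y_k\in D_j$ and $y_k\to y$ in $Y_j$, the vectors $y_k-y$ lie in $Z$ and tend weakly to $0$ there.

(Q2) $V$ is reflexive and there is no ladder for $j$.

Qualification in the first variable is defined in the same way from $A$ and $C$. Lemma 2 will give two simplifications.

- If $V$ is reflexive, $j$ is qualified exactly when it has no ladder.
- If $\operatorname{ri}D_j\neq\varnothing$, then $j$ is qualified exactly when $B_jQ$ meets $\operatorname{ri}D_j$, whatever the spaces.

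**Theorem 2.** *If every index is qualified in at least one variable, then the composite of every family is determinate. If every index is qualified in both variables, then it is well-defined.*

**Theorem 3.** *Suppose that some index $j$ is qualified in neither variable. Assume that either $\operatorname{ri}C_j\ne\varnothing$, or $C_j$ is closed and $U$ is reflexive. Assume the same of $D_j$ and $V$. Then some family has a composite that is not determinate.*

In finite dimensions these theorems give a complete answer:

*the composite is determinate for every family if and only if, for each $i$, either $A_iP$ meets $\operatorname{ri}C_i$ or $B_iQ$ meets $\operatorname{ri}D_i$.*

The hypothesis of [7] amounts to requiring both, for each $i$. We do not determine the exact condition for domains outside the scope of Theorem 3.

When relative interiors exist, the stricter notion can be characterized too.

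**Theorem 4.** *Assume that all $C_i$ and $D_i$ have nonempty relative interior. Let $I_1$ and $I_2$ be the sets of indices qualified in the first and second variable, respectively. The composite is well-defined for every family if and only if both of the following hold.*

(W1) *If $B_iv\in D_i$ for $i\in I_1$ and $B_iv\in\operatorname{cl}D_i$ for $i\notin I_1$, then $B_iv\in\operatorname{ri}D_i$ for $i\notin I_1$.*

(W2) *If $A_iu\in C_i$ for $i\in I_2$ and $A_iu\in\operatorname{cl}C_i$ for $i\notin I_2$, then $A_iu\in\operatorname{ri}C_i$ for $i\notin I_2$.*

For example, consider sums of two functions on $R^2\times R^2$. Let $\Pi$ be a closed half-plane and $\Lambda$ its edge. With domains $\Lambda\times\Pi$ and $\Pi\times\Lambda$, McLinden's hypothesis fails in each variable, yet by Theorem 4 every sum is well-defined. With domains $\Pi\times\Pi$ and $\Lambda\times\Lambda$ the same two sets occur in each variable, but by Theorem 3 some sum is not even determinate.

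For an example without relative interiors, take $r=1$ and $X=Y=\ell^2$. The ellipsoid $\{\sum4^ny_n^2\le1\}$ satisfies (Q1) for every $B$, with $Z$ the Hilbert space of which it is the unit ball. So a closed saddle function whose domain is the square of this ellipsoid has a well-defined composite with every pair of maps. In particular $\underline K(0,0)=\overline K(0,0)$. The cube $\{|y_n|\le2^{-n}\}$ behaves differently. For $V=\{0\}$ it has the ladder
$$y_k=-\sum_{m\ge k}2^{-m}e_m,\qquad\eta_n=2^ne_n.$$
By Theorem 3, some closed $K$ whose domain is the square of the cube has $\underline K(0,0)<\overline K(0,0)$. Both sets are compact and symmetric and span dense subspaces. Hence no condition stated through the intrinsic core or the quasi-relative interior alone can replace ours.

We turn to the subdifferential formula and attainment. The relevant condition is

(AB) $\operatorname{cone}(C-\operatorname{range}A)$ *and* $\operatorname{cone}(D-\operatorname{range}B)$ *are closed linear subspaces.*

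In finite dimensions (AB) is the hypothesis of [7]. For the ellipsoid above it fails whenever $B$ is compact. Put
$$F(x,y^*)=\sum\sup_{y_i}\{\langle y_i,y_i^*\rangle-K_i(x_i,y_i)\},\qquad G(x^*,y)=\sum\sup_{x_i}\{K_i(x_i,y_i)-\langle x_i,x_i^*\rangle\}.$$

**Theorem 5.** *Assume* (AB). *Then for every family the following hold.*

(i) *The composite $[H]$ is well-defined.*

(ii) $\partial H(u,v)=\{(\sum A_i^*x_i^*,\sum B_i^*y_i^*)\mid (x_i^*,y_i^*)\in\partial K_i(A_iu,B_iv)\text{ for all }i\}$.

(iii) *The least and greatest elements of $[H^*]$ are $\underline J$ and $\overline J$, so every value function belongs to $[H^*]$. Moreover*
$$\operatorname{dom}H^*=A^*\{x^*\mid G(x^*,B\,\cdot)\not\equiv+\infty\}\times B^*\{y^*\mid F(A\,\cdot,y^*)\not\equiv+\infty\}.$$

(iv) *The supremum defining $\underline J(u^*,v^*)$ is attained if $\underline J(u^*,\cdot)$ is finite at $v^*$ and has a subgradient in $V$ there. The symmetric statement holds for $\overline J$. If $(u,v)\in\partial H^*(u^*,v^*)$, there are $x^*,y^*$ with $A^*x^*=u^*$ and $B^*y^*=v^*$ such that, for all $\xi\in X^*$ and $\eta\in Y^*$,*
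$$K^*(\xi,y^*)-\langle u,A^*\xi-u^*\rangle\le H^*(u^*,v^*)\le K^*(x^*,\eta)-\langle v,B^*\eta-v^*\rangle .$$

The last inequalities contain the stable attainment of [7, Theorems 3 and 6]. The domain formula replaces an inclusion in [7]. The one-sided attainment statement applies also at points where $\partial H^*$ is empty.

**Theorem 6.** *If* (AB) *fails, then some family has a well-defined composite for which formula* (ii) *of Theorem 5 is false.*

## 2. Proofs

Each assertion about the second variable has a counterpart for the first, obtained by changing the sign and exchanging the arguments. We use these counterparts freely. Translating $Y_i$ by $B_iv_0$ for every $i$ affects none of the hypotheses or conclusions at issue. So we may move the origin of $V$ to any point of $Q$, and then $0\in D$. The same applies to $U$.

We recall the convex description of a saddle function $K$ (see [9, §§33–37], [10]). The functions
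$$F_K(x,y^*)=\sup_y\{\langle y,y^*\rangle-K(x,y)\},\qquad G_K(x^*,y)=\sup_x\{K(x,y)-\langle x,x^*\rangle\}$$
are jointly convex. They depend only on $\operatorname{cl}_2K$ and $\operatorname{cl}_1K$, respectively, and
$$\operatorname{cl}_2K(x,y)=\sup_{y^*}\{\langle y,y^*\rangle-F_K(x,y^*)\},\qquad \operatorname{cl}_1K(x,y)=\inf_{x^*}\{\langle x,x^*\rangle+G_K(x^*,y)\}.\tag1$$
Let $K$ be closed. Substituting (1) into the definitions gives
$$G_K(x^*,y)=\sup_{x,y^*}\{\langle y,y^*\rangle-\langle x,x^*\rangle-F_K(x,y^*)\},$$
and the same formula with $F_K$ and $G_K$ exchanged. Also
$$\underline K^*(x^*,y^*)=\sup_y\{\langle y,y^*\rangle-G_K(x^*,y)\},\qquad \overline K^*(x^*,y^*)=\inf_x\{\langle x,x^*\rangle+F_K(x,y^*)\}.\tag2$$
It follows that conjugacy interchanges $F_K$ and $G_K$, and so is a bijection of closed classes. If $K$ is also proper, then $F_K$ and $G_K$ are never $-\infty$, and
$$F_K(x,y^*)+G_K(x^*,y)\ge\langle y,y^*\rangle-\langle x,x^*\rangle.\tag3$$
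Equality holds exactly when $(x^*,y^*)\in\partial K(x,y)$, or equivalently when $(x,y)\in\partial K^*(x^*,y^*)$.

One more fact about closures will be used:
$$\text{if }\operatorname{cl}_2E=E,\text{ then }\operatorname{cl}_1E\text{ is closed and }E\le\operatorname{cl}_2\operatorname{cl}_1E.\tag4$$
To see this, note that $E\le\operatorname{cl}_2\operatorname{cl}_1E\le\operatorname{cl}_1E$ and apply $\operatorname{cl}_1$.

For closed proper convex $g$ and $h$, the expression $h(y)-g(x)$ defines a closed class with domain $\operatorname{dom}g\times\operatorname{dom}h$. A composite of such classes is well-defined and has the same form.

We use the Robinson–Ursescu theorem [8], [11] in the following form. *If a closed convex subset of a product of two Banach spaces projects onto an absorbing subset of one factor, then that projection is a neighborhood of $0$.*

**Proof of Theorem 1.** By (4), $[\operatorname{cl}_1L]$ is a closed class above $L$. It lies below $N$ because $\operatorname{cl}_1N=N$. Any closed $H\ge L$ has $\overline H\ge\operatorname{cl}_1L$, so this class is the least. Symmetrically $[\operatorname{cl}_2N]$ is the greatest. The two coincide exactly when $\operatorname{cl}_2N\le\operatorname{cl}_1L$. This proves (i).

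Conjugating term by term gives
$$\sup_{y^*}\{\langle y,y^*\rangle-K^*(x^*,y^*)\}=G(x^*,y),\qquad\sup_{x^*}\{K^*(x^*,y^*)-\langle x,x^*\rangle\}=F(x,y^*)\tag5$$
for the two extreme choices of $K^*$, and hence for all choices. The conjugate of $B^*K^*(x^*,\cdot)$ is therefore $G(x^*,B\,\cdot)$, and
$$\underline J(u^*,v^*)=\sup\{\langle v,v^*\rangle-G(x^*,Bv)\mid v\in V,\ A^*x^*=u^*\}.\tag6$$
In particular $\underline J$ is a saddle function with $\operatorname{cl}_2\underline J=\underline J$. By (1), $N(u,v)=\inf_{x^*}\{\langle Au,x^*\rangle+G(x^*,Bv)\}$. Hence
$$F_N(u,v^*)=\sup_{u^*}\{\underline J(u^*,v^*)-\langle u,u^*\rangle\}.$$
For closed $H$, this identity and (2) give
$$\overline H\le N\iff\underline H\le N\iff F_H\ge F_N\iff\underline J\le\overline H^*\iff\underline J\le\underline H^*.$$
Symmetrically, $\underline H\ge L$ if and only if $\overline H^*\le\overline J$. This proves (ii).

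By (4), the functions $\operatorname{cl}_1\operatorname{cl}_2E$ and $\operatorname{cl}_2\operatorname{cl}_1E$ are closed, and they lie between $\underline J$ and $\overline J$. So (iii) follows from (ii). ∎

The slices $\overline K(x,\cdot)$ of a closed saddle function need not be closed. The next lemma supplies a substitute.

**Lemma 1.** *Let $K$ be closed and proper with domain $C\times D$, and let $x\in X$. Then $\overline K(x,\cdot)$ has effective domain $D$ and is majorized by a closed proper convex function with effective domain $D$. It has an affine minorant exactly when $x\in C$, and in that case $\underline K(x,\cdot)=+\infty$ outside $\operatorname{cl}D$.*

**Proof.** The closed concave function $\overline K(\cdot,y)$ is either identically $+\infty$ or never $+\infty$. So $\overline K(x,\cdot)$ has effective domain $D$. Its closure is $\underline K(x,\cdot)$, which gives the last sentence of the lemma. Put
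$$h(y)=\inf_{x^*}\{\langle x,x^*\rangle+G_K(x^*,y)+\|x^*\|^2\}.$$
By (1), $h$ is a convex majorant of $\overline K(x,\cdot)$ with effective domain $D$.

Computing $G_K$ from $\underline K$ shows that the expression in braces is jointly lower semicontinuous, for the weak\* topology in $x^*$ and the norm in $y$. Take $x_0\in C$ and an affine minorant $a$ of $\underline K(x_0,\cdot)$. The expression is at least $a(y)-\|x-x_0\|\,\|x^*\|+\|x^*\|^2$, so $h>-\infty$. If $y_k\to y$ and $h(y_k)<\gamma$, the same bound shows that points $x_k^*$ giving values below $\gamma$ form a bounded sequence. A weak\* cluster point shows that $h(y)\le\gamma$. Thus $h$ is closed. ∎

Suppose $0\in D$. Let $S_l$ be closed bounded convex sets with $0\in S_l\subset D_l\subset\operatorname{cone}S_l$. For example, if $h_l$ is closed convex with domain $D_l$, we may take
$$S_l=\{y\mid\|y\|\le1,\ h_l(y)\le h_l(0)+1\}.\tag7$$
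Put
$$W=\{s-Bw\mid s\in S_1\times\dots\times S_r,\ \|w\|\le1\}.$$
Then $W$ is bounded and convex, and $\operatorname{cone}W=\operatorname{cone}(D-\operatorname{range}B)$. If $V$ is reflexive, $W$ is closed, being the sum of a closed convex set and a weakly compact convex set. Let $\iota_j:Y_j\to Y$ be the natural injection. Note that $\iota_jz\in\operatorname{cone}W$ exactly when $z\in\operatorname{cone}(D_j-B_jQ_j)$.

**Lemma 2.** (i) *Let $j$ be qualified in the second variable, and let $y_k\in D_j$ converge to $y$. For every $\epsilon>0$ there is a convex combination $y'$ of the $y_k$ with $\iota_j(y-y')\in\epsilon W$.*

(ii) *Condition* (Q1) *excludes ladders for $j$.*

(iii) *If $\operatorname{ri}D_j\ne\varnothing$, then $j$ is qualified in the second variable if and only if $B_jQ$ meets $\operatorname{ri}D_j$.*

**Proof.** (i) Assume (Q1). Apply the Robinson–Ursescu theorem to the set of $(s,w,z)$ with $s\in\prod S_l$, $\|w\|\le1$, $z\in Z$ and $\iota_jz=s-Bw$. It shows that $\{z\in Z\mid\iota_jz\in W\}$ is a neighborhood of $0$ in $Z$. By Mazur's theorem, convex combinations of the $y-y_k$ have arbitrarily small norm in $Z$, and the assertion follows.

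Assume (Q2), and suppose the assertion fails for some $\epsilon$. For each $n$, separate the compact set $\iota_j(y-\operatorname{conv}\{y_1,\dots,y_n\})$ strictly from the closed set $\epsilon W$, which contains $0$. After scaling we obtain $\eta_n$ with
$$\sup_{\epsilon W}\eta_n<1=\min_{k\le n}\langle y-y_k,\eta_{n,j}\rangle.$$
This is a ladder, a contradiction.

(ii) For a ladder, the restrictions of the $\eta_{n,j}$ to $Z$ are pointwise bounded, hence bounded in $Z^*$. A weak\* cluster point is at most $-1$ at every $y_k-y$. This contradicts weak convergence to $0$.

(iii) If $B_jv_0\in\operatorname{ri}D_j$ with $v_0\in Q$, move the origin to $v_0$. Then (Q1) holds with $Z$ the closed span of $D_j$. Conversely, let $j$ be qualified and let $y\in\operatorname{ri}D_j$. Applying (i) to the sequence $y/k$ gives $-\theta\iota_jy=s-Bw\in W$ for some $\theta>0$. Then $w/(1+\theta)$ lies in $Q$, and its image under $B_j$ is $(s_j+\theta y)/(1+\theta)\in\operatorname{ri}D_j$. ∎

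**Lemma 3.** *Let $I$ be a set of indices qualified in the second variable. For each $l$, let $f_l:Y_l\to[-\infty,+\infty]$ be convex with effective domain $D_l$, and majorized by a closed proper convex $h_l$ with the same domain. Let $f=\sum f_lB_l$ on $Q$ and $f=+\infty$ elsewhere. Assume that $f$ has an affine minorant. Then:*

(i) *$f_j$ has an affine minorant for each $j\in I$;*

(ii) *if $B_jv\in\operatorname{cl}D_j$ for $j\in I$ and $B_lv\in D_l$ for $l\notin I$, then $f_l(B_lv)$ is finite for $l\notin I$, and*
$$(\operatorname{cl}f)(v)\le\sum_{j\in I}(\operatorname{cl}f_j)(B_jv)+\sum_{l\notin I}f_l(B_lv).$$

**Proof.** Assume $0\in D$ and use the sets (7), so that $f_l\le M$ on $S_l$ for some constant $M$. Let $n=|I|$, and let $v$ be as in (ii). For $j\in I$ choose a sequence $y_{j,k}\in D_j$ converging to $B_jv$.

Given $\epsilon>0$, Lemma 2 provides convex combinations $y_j'$ of the $y_{j,k}$ such that
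$$\iota_j(B_jv-y'_j)=\epsilon(s^j-Bw^j),\qquad s^j\in\textstyle\prod S_l,\quad\|w^j\|\le1.$$
Put $y_l'=B_lv$ for $l\notin I$, and put $v_\epsilon=(v+\epsilon\sum_{j\in I}w^j)/(1+n\epsilon)$. Comparing components gives, for every $l$,
$$B_lv_\epsilon=\frac{y_l'+\epsilon\sum_{j\in I}s^j_l}{1+n\epsilon}.$$
Thus $v_\epsilon\in Q$, $v_\epsilon\to v$ as $\epsilon\to0$, and
$$f_l(B_lv_\epsilon)\le\frac{\alpha_l+n\epsilon M}{1+n\epsilon}\quad\text{for every real }\alpha_l\ge f_l(y'_l).\tag8$$
If $f_l(B_lv)=-\infty$ for some $l\notin I$, then (8) gives $f(v_\epsilon)=-\infty$, which is impossible.

Let $\hat f_j$ be the lower semicontinuous hull of $f_j$. Suppose that $\alpha_j>\hat f_j(B_jv)$ are real numbers, for $j\in I$. We can choose the sequences so that $f_j(y_{j,k})\le\alpha_j$, and then $f_j(y_j')\le\alpha_j$. Summing (8) and letting $\epsilon\to0$ gives
$$(\operatorname{cl}f)(v)\le\sum_{j\in I}\alpha_j+\sum_{l\notin I}f_l(B_lv).$$
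For $v=0$ this shows that each $\hat f_j(0)$ is finite. A lower semicontinuous convex function with a finite value is proper and has an affine minorant. This proves (i) and shows that $\hat f_j=\operatorname{cl}f_j$. The last inequality now gives (ii), which is trivial if a term on its right is $+\infty$. ∎

**Proof of Theorem 2.** Partition the indices into a set $I'$ qualified in the first variable and a set $I''$ qualified in the second. By Theorem 1 we must show that $\operatorname{cl}_2N(u,v)\le\operatorname{cl}_1L(u,v)$ for all $(u,v)$. We may assume that $N(u,\cdot)$ has an affine minorant and $L(\cdot,v)$ has an affine majorant, since otherwise the inequality is trivial.

By Lemma 1, Lemma 3 applies to $N(u,\cdot)$ with $f_l=\overline K_l(A_lu,\cdot)$ and $I=I''$. Its counterpart applies to $L(\cdot,v)$ with $I=I'$. Part (i), with Lemma 1, gives
$$A_ju\in C_j\quad(j\in I''),\qquad B_iv\in D_i\quad(i\in I').$$
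Moreover $N(u,\cdot)$ is finite on $Q$ and $L(\cdot,v)$ is finite on $P$. By Lemma 1, $A_lu\in\operatorname{cl}C_l$ and $B_lv\in\operatorname{cl}D_l$ for every $l$.

So part (ii) applies in both variables. It shows that every term in the middle below is finite, and that
$$\operatorname{cl}_2N(u,v)\le\sum_{i\in I'}\overline K_i(A_iu,B_iv)+\sum_{j\in I''}\underline K_j(A_ju,B_jv)\le\operatorname{cl}_1L(u,v).$$
This proves the first assertion.

Now let every index be qualified in the second variable. We show that $\operatorname{cl}_2N\le L$; the reverse inequality always holds. We may assume that $N(u,\cdot)$ has an affine minorant, and then $u\in P$ by Lemma 3(i). If $L(u,v)<+\infty$, then $B_lv\in\operatorname{cl}D_l$ for all $l$, and Lemma 3(ii) gives $\operatorname{cl}_2N(u,v)\le L(u,v)$. Symmetrically, qualification of every index in the first variable gives $\operatorname{cl}_1L=N$. ∎

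For Theorem 3 we first put the failure of qualification into a normal form.

**Lemma 4.** *Suppose $j$ is not qualified in the second variable. Assume that $\operatorname{ri}D_j\ne\varnothing$, or that $D_j$ is closed and $V$ is reflexive. After the origin is moved to a suitable point of $Q$, there are points $y_k\in D_j$ tending to $0$, functionals $\zeta_n\in Y_j^*$, closed convex functions $h_l\ge0$ with domain $D_l$ and $h_l(0)=0$, and a constant $c$, such that*

(a) $\langle y_k,\zeta_n\rangle\le-1$ *for $k\le n$, and* $\langle y_k,\zeta_n\rangle\le\frac12$ *for all $k,n$;*

(b) $\zeta_n\le h_j$ *for all $n$, and* $\sup_kh_j(y_k)<+\infty$;

(c) $\langle B_jv,\zeta_n\rangle+\sum_{l\ne j}h_l(B_lv)\ge-c\|v\|$ *for all $v\in Q$ and all $n$.*

**Proof.** Whenever $0\in D$, there are closed convex $h_l^0\ge0$ with domain $D_l$ and $h_l^0(0)=0$. Indeed, take $\max\{h-h(0),0\}$ for any closed proper convex $h$ with that domain.

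Suppose $\operatorname{ri}D_j\ne\varnothing$, and put the origin anywhere in $Q$. By Lemma 2, $B_jQ$ misses $\operatorname{ri}D_j$. Separate these sets in the closed span of $D_j$, and extend the functional to $Y_j$. Since $0\in B_jQ\subset D_j$, we obtain $\zeta$ and $y\in D_j$ with
$$\zeta\le0\text{ on }D_j,\qquad\zeta=0\text{ on }B_jQ,\qquad\langle y,\zeta\rangle=-1.\tag9$$
Take $y_k=y/k$, $\zeta_n=n\zeta$, $h_l=h_l^0$ and $c=0$.

Now suppose $D_j$ is closed and $V$ is reflexive, with $0\in D$. There is a ladder, and its limit $y$ lies in $D_j$. We claim that some ladder has its limit in $B_jQ$. There are two cases.

If $-\theta\iota_jy=d-Bw$ with $\theta>0$, $d\in D$ and $w\in V$, then $v_0=w/(1+\theta)$ lies in $Q$. The points $(d_j+\theta y_k)/(1+\theta)$ and the functionals $(1+\theta)\eta_n/\theta$ form a ladder with limit $B_jv_0$.

Otherwise $-\iota_jy/n$ lies outside the closed set $W$ for every $n$. Separation gives new functionals $\eta_n$ with $\eta_n\le1$ on $W$ and $\langle y,\eta_{n,j}\rangle=-n$. With the points $y/k$ they form a ladder with limit $0$. The claim is proved.

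Move the origin so that the limit is $0$, and put $\zeta_n=\eta_{n,j}$. Since $y_k\to0$, passing to one subsequence in both indices achieves (a). The set $D-\operatorname{range}B$ contains $\operatorname{range}B$ and every $\iota_lD_l$. Hence $c=\sup_n\|B^*\eta_n\|$ is finite by uniform boundedness, and $\sup_n\eta_{n,l}$ is finite on $D_l$. Put
$$h_l=\max\{h_l^0,\ \sup_n\eta_{n,l}\},$$
taking for $h_j^0$ the indicator function of $D_j$. Then $h_j(y_k)\le\frac12$, so (b) holds. The left side of (c) is at least $\langle v,B^*\eta_n\rangle$, so (c) holds. ∎

**Lemma 5.** *Let $p_\alpha\in X$ and $q_\beta\in Y$. Let $\chi_\alpha$ and $\rho_\beta$ be closed proper convex functions on $Y$ and $X$, respectively. If $\chi_\alpha(q_\beta)+\rho_\beta(p_\alpha)\le0$ for all $\alpha,\beta$, then there is a closed $K$ with $\underline K(p_\alpha,\cdot)\ge\chi_\alpha$ and $\overline K(\cdot,q_\beta)\le-\rho_\beta$ for all $\alpha,\beta$.*

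**Proof.** Let $E(x,y)$ be the supremum of $\sum\lambda_\alpha\chi_\alpha(y)$ over all representations $x=\sum\lambda_\alpha p_\alpha$ as a finite convex combination with positive weights. Then $E$ is a saddle function, $\operatorname{cl}_2E=E$, and $E(p_\alpha,\cdot)\ge\chi_\alpha$. For every such representation,
$$\sum\lambda_\alpha\chi_\alpha(q_\beta)\le-\sum\lambda_\alpha\rho_\beta(p_\alpha)\le-\rho_\beta(x).$$
So $E(\cdot,q_\beta)\le-\rho_\beta$. By (4), $K=\operatorname{cl}_1E$ has the required properties. ∎

**Proof of Theorem 3.** Take $y_k,\zeta_n,h_l$ from Lemma 4, and take $x_k,\xi_n,g_l$ from its counterpart for the first variable, with a common constant $c$. Choose $M$ larger than all the numbers $g_j(x_k)+\frac14$ and $h_j(y_k)+\frac14$. We apply Lemma 5 on $X_j\times Y_j$ with the following pairs $(p,\chi)$ and $(q,\rho)$:
$$(x_m,\ \zeta_m+\tfrac14)\quad(m\ge1),\qquad(x,\ h_j-g_j(x)-M)\quad(x\in C_j);$$
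$$(y_k,\ \xi_k+\tfrac14)\quad(k\ge1),\qquad(y,\ g_j-h_j(y)-M)\quad(y\in D_j).$$
There are four inequalities to check. Since $k\le m$ or $m\le k$, (a) gives
$$\langle y_k,\zeta_m\rangle+\langle x_m,\xi_k\rangle+\tfrac12\le0.$$
By (b),
$$\langle y,\zeta_m\rangle+\tfrac14+g_j(x_m)-h_j(y)-M\le0,$$
and the other mixed case is symmetric. In the last case the sum is $-2M$.

Let $K_j$ be the resulting closed function. Then
$$\underline K_j(x,y)\ge h_j(y)-g_j(x)-M\quad(x\in C_j),\qquad\overline K_j(x,y)\le h_j(y)-g_j(x)+M\quad(y\in D_j).$$
These bounds show that $\operatorname{dom}K_j=C_j\times D_j$. For $l\ne j$ put $K_l=h_l(y)-g_l(x)$.

For $u\in P$, (c) gives
$$\underline K_j(A_ju,y_k)\le-\langle A_ju,\xi_k\rangle-\tfrac14\le\sum_{l\ne j}g_l(A_lu)+c\|u\|-\tfrac14 .$$
By lower semicontinuity the same bound holds for $\underline K_j(A_ju,0)$. Hence $L(u,0)\le c\|u\|-\frac14$ for all $u$. Symmetrically, $N(0,v)\ge\frac14-c\|v\|$ for all $v$. These bounds are continuous, so
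$$\operatorname{cl}_1L(0,0)\le-\tfrac14,\qquad\operatorname{cl}_2N(0,0)\ge\tfrac14.\tag{10}$$
By Theorem 1 the composite is not determinate. ∎

**Proof of Theorem 4.** By symmetry, it suffices to show that (W1) holds exactly when $\operatorname{cl}_1L=N$ for every family.

Assume (W1). We must prove $\operatorname{cl}_1L(u,v)\ge N(u,v)$, and we may suppose that $L(\cdot,v)$ has an affine majorant. As in the proof of Theorem 2, $B_iv\in D_i$ for $i\in I_1$, and $B_iv\in\operatorname{cl}D_i$ for all $i$. Hence $B_iv\in\operatorname{ri}D_i$ for $i\notin I_1$, and $v\in Q$.

Fix $i\notin I_1$ and $x\in X_i$. Apply Lemma 3 to the single function $\overline K_i(x,B_iv+\cdot)$, with $V$ replaced by $\{0\}$. It shows that $\overline K_i(x,B_iv)=\underline K_i(x,B_iv)$; this is trivial if the left side is $-\infty$. Consequently, if $N(u,v)>-\infty$, then $A_iu\in C_i$ for $i\notin I_1$, while $A_iu\in\operatorname{cl}C_i$ for $i\in I_1$ by Lemma 1. The counterpart of Lemma 3(ii) now gives $\operatorname{cl}_1L(u,v)\ge N(u,v)$.

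Conversely, let $v$ satisfy the hypothesis of (W1), with $B_jv\notin\operatorname{ri}D_j$ for some $j\notin I_1$.

Suppose first that $v\in Q$. Move the origin to $v$ and replace $V$ by $\{0\}$. Then $j$ is qualified in neither variable, and (10) provides a family with $\operatorname{cl}_1L(0,0)<N(0,0)$. These two numbers are unchanged when $V$ is restored.

Suppose next that $v\notin Q$. Choose closed proper convex $g_i,h_i\ge0$ with domains $C_i,D_i$. For $i\in I_1$ put $K_i=h_i(y)-g_i(x)$. For $i\notin I_1$, the counterpart of (9) gives an affine function $a_i$ that is nonnegative on $C_i$, zero on $A_iP$, and positive somewhere on $C_i$. Put
$$E_i(x,y)=a_i(x)h_i(y)-g_i(x)\quad\text{if }x\in C_i\text{ and }a_i(x)>0,$$
and $E_i(x,y)=-\infty$ otherwise. By (4), $K_i=\operatorname{cl}_1E_i$ is closed. It equals $a_i(x)h_i(y)-g_i(x)$ for $y\in D_i$, and $+\infty$ for $y\notin D_i$. So its domain is $C_i\times D_i$, and $\underline K_i(x,y)=-g_i(x)$ for $x\in A_iP$ and $y\in\operatorname{cl}D_i$. Therefore $L(\cdot,v)$ is bounded above by the constant $\sum_{i\in I_1}h_i(B_iv)$, whereas $N(\cdot,v)\equiv+\infty$. ∎

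**Proof of Theorem 5.** Assume $0\in D$, and put $Z=\operatorname{cone}(D-\operatorname{range}B)$. This closed subspace contains $D$ and $\operatorname{range}B$. Each index $j$ satisfies (Q1) with the closed subspace $\iota_j^{-1}Z$, and similarly in the first variable. Theorem 2 gives (i).

The remaining assertions rest on the formulas
$$F_H(u,v^*)=\min_{B^*y^*=v^*}F(Au,y^*),\qquad G_H(u^*,v)=\min_{A^*x^*=u^*}G(x^*,Bv),\tag{11}$$
where the minima are attained when finite. We prove the first.

Let $f(y)=\sum\overline K_l(A_lu,y_l)$ on $D$, and $f=+\infty$ elsewhere. Then $f^*=F(Au,\cdot)$ and $fB=N(u,\cdot)$. This gives "$\le$" in (11). Suppose $\alpha=F_H(u,v^*)$ is finite, and define the convex function
$$p(z)=\inf_v\{f(Bv+z)-\langle v,v^*\rangle\},\qquad z\in Z.$$
Form $W$ from the sets (7), using the majorants of Lemma 1. Then $p$ is bounded above on $W$, and $W$ is a neighborhood of $0$ in $Z$ by the Robinson–Ursescu theorem. Since $p(0)=-\alpha$ is finite, $p$ has a subgradient at $0$. Extend it to $y^*\in Y^*$. Taking $z=y-Bv$ gives
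$$f(y)-\langle y,y^*\rangle+\alpha\ge\langle v,v^*-B^*y^*\rangle\qquad(y\in D,\ v\in V).$$
Hence $B^*y^*=v^*$ and $f^*(y^*)\le\alpha$. This proves (11).

By (11), equality holds in (3) for $H$ exactly when $u^*=A^*x^*$ and $v^*=B^*y^*$ for some $x^*,y^*$ with
$$F(Au,y^*)+G(x^*,Bv)=\langle Bv,y^*\rangle-\langle Au,x^*\rangle.$$
This in turn means equality in (3) for every $K_i$, and (ii) follows.

Formulas (2), (6) and (11) give $\underline H^*=\underline J$, and symmetrically $\overline H^*=\overline J$. By (2), the first factor of $\operatorname{dom}H^*$ is $\{u^*\mid G_H(u^*,\cdot)\not\equiv+\infty\}$, and the second factor is described likewise by $F_H$. With (11) this proves (iii).

If $v$ is a subgradient of $\underline J(u^*,\cdot)$ at $v^*$, then $\underline J(u^*,v^*)=\langle v,v^*\rangle-G_H(u^*,v)$. A minimizer $x^*$ in (11) therefore attains the supremum in (6), and so attains the supremum defining $\underline J$. Finally, if $(u,v)\in\partial H^*(u^*,v^*)$, then
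$$H^*(u^*,v^*)=\langle v,v^*\rangle-G_H(u^*,v)=\langle u,u^*\rangle+F_H(u,v^*).$$
Choose minimizers $x^*,y^*$ in (11). The inequalities of (iv) then follow from (5). ∎

**Proof of Theorem 6.** We may assume that $0\in C$, $0\in D$, and that $\operatorname{cone}(D-\operatorname{range}B)$ is not a closed subspace. Choose closed convex $h_l\ge\|\cdot\|$ with domain $D_l$ and $h_l(0)=0$. Form $W$ from the sets $S_l=\{h_l\le1\}$. Let $Y_0$ be the closed span of $W$, and put $\sigma(\eta)=\sup_W\eta\ge0$ for $\eta\in Y_0^*$.

We claim that there are $\eta_n\in Y_0^*$ with $\sigma(\eta_n)\le2^{-n}$ such that the function $\ell=\sum\eta_n:W\to[-\infty,1]$ has no continuous linear minorant on $W$.

Suppose that no constant $M$ satisfies $\sigma(-\eta)\le M\sigma(\eta)$ for all $\eta$. Choose $\eta_n$ with $\sigma(\eta_n)\le2^{-n}$ and $\sigma(-\eta_n)>n$. Then $\ell$ is unbounded below on the bounded set $W$, and the claim holds.

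Suppose instead that such an $M$ exists. Then $\sigma$ is equivalent to the norm $|\eta|=\max\{\sigma(\eta),\sigma(-\eta)\}$, which is dominated by a multiple of the dual norm. We show that $|\cdot|$ is incomplete. If it were complete, the open mapping theorem would make it equivalent to the dual norm, and $\operatorname{cl}W$ would contain a ball of $Y_0$ about $0$ of some radius $\delta$. By successive approximation, every point of $Y_0$ of norm at most $\delta/2$ would have the form $\sum2^{-n}w_n$ with $w_n\in W$. Such sums lie in $W$, because $W$ is a continuous linear image of a closed bounded convex set. Then $\operatorname{cone}W=Y_0$, contrary to assumption.

So there are $\eta_n$ with $|\eta_n|\le2^{-n}$ whose series has no limit for $|\cdot|$. If $\eta\le\ell$ on $W$, then $\sigma(\eta-\sum_{n\le m}\eta_n)\le2^{-m}$, and $\eta$ would be such a limit. The claim is proved.

Extend the $\eta_n$ to $Y$. Then $\eta_{n,l}\le2^{-n}$ on $S_l$, and $\|B^*\eta_n\|\le2^{-n}$. Hence the functions
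$$f_l(y)=h_l(y)^2+\sum_n\max\{\langle y,\eta_{n,l}\rangle,-2^{-n}\}$$
are closed and convex, with domain $D_l$ and $f_l(0)=0$. Also $v^*=\sum_nB^*\eta_n$ converges in norm, and $\sum f_l(B_lv)\ge\langle v,v^*\rangle$ for all $v$.

Put $K_l=f_l(y)-g_l(x)$, where $g_l\ge0$ is closed convex with domain $C_l$ and $g_l(0)=0$. The composite is well-defined, and $(0,v^*)\in\partial H(0,0)$. If formula (ii) of Theorem 5 held, there would be $y_l^*\in\partial f_l(0)$ with $B^*y^*=v^*$. For $s\in\prod S_l$ we have $h_l(ts_l)^2\le t^2$ when $0<t\le1$, so monotone convergence gives
$$\langle s,y^*\rangle\le\lim_{t\downarrow0}t^{-1}\sum f_l(ts_l)=\ell(s).$$
Since also $\langle Bw,y^*\rangle=\sum_n\langle Bw,\eta_n\rangle$ for all $w$, it follows that $y^*\le\ell$ on $W$. This contradicts the claim. ∎
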